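# Minimax Effect-Wise Testing for Smoothing Spline ANOVA with Rough Nuisance Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent uniform covariates, the effects in a functional ANOVA model are orthogonal. Cho and Liu (2026) used this to test an effect of smoothness $m$ at the rate $n^{-2m/(4m+1)}$, up to a logarithmic factor. They assume that every other effect also has smoothness $m$ and bounded roughness. We determine how far this assumption can be relaxed.

For every hierarchical model with this design and Gaussian errors, and every known nuisance smoothness $\nu\ge0$ and radius $R\ge1$, we find the minimax distinguishable rate of each effect up to a factor $n^{o(1)}$. Despite orthogonality, the rate depends on how the effect meets the rest of the model, and there are four cases. If $R$ is fixed and the effect shares a covariate with another effect, the classical exponent is attainable exactly when $\nu\ge1/(8m+2)$. At $\nu=0$, testing such an effect has the same exponent as estimating it. If $\nu=m$, the classical exponent survives up to $R=n^{m-1/(8m+2)}$ when another interaction shares a covariate with the effect, and up to $R=n^m$ otherwise. Both powers are sharp.

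**Key Words:** Effect-wise inference, Minimax lower bound, Nonparametric testing, Nuisance effect, Smoothing spline ANOVA, Tensor-product Sobolev space

## 1 Introduction

Functional ANOVA writes a regression function as a sum of an intercept, main effects and interactions. A basic task is to decide whether one of these terms vanishes. In a classical linear model, the law of the $F$ statistic for one term does not depend on the other terms. In a nonparametric model with continuous covariates, the other terms can interpolate the data, so some assumption on them is needed. We ask how weak it can be.

For testing an entire function of smoothness $m$, the minimax distinguishable rate is $n^{-2m/(4m+1)}$ (Ingster, 1993). Tensor-product spaces add a logarithmic factor (Ingster and Sapatinas, 2009). Fan and Jiang (2005) tested components of additive models, and Abramovich et al. (2009) tested additivity in Gaussian white noise, where orthogonal components do not interfere at all. The closest work is Cho and Liu (2026). Under uniform design, their Theorem 5 gives the classical rate, up to logarithms, for each effect of a smoothing spline ANOVA model. Their distinguishable rate involves only the tested effect, but their Assumption 1 bounds the roughness of all effects.

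The influence of nuisance components is better understood for estimation. Horowitz et al. (2006), Wahl (2014) and van de Geer and Muro (2015) give conditions under which an additive component can be estimated as well as if the others were known. Ferrere et al. (2026) obtain minimax rates for recovering ANOVA components under dependence. These results do not settle the testing problem. As we show, nuisance effects that leave the estimation rate unchanged can slow down testing by a power of $n$.

This paper keeps the design of Cho and Liu and places the other effects in a mixed Sobolev ball of arbitrary smoothness $\nu$ and radius $R$. We prove matching upper and lower bounds, up to a factor $n^{o(1)}$, for all hierarchical models with Gaussian errors. For example, suppose that some other interaction shares a covariate with the tested effect. Up to logarithms, the minimax distinguishable rate is then

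$$
n^{-2m/(4m+1)}+\min\Big\{1,\big(R^2n^{-1-2\nu}\big)^{m/(2m+1)}\Big\}.
$$

The second term has the exponent of an estimation problem. It arises because the part of the nuisance that the sample cannot resolve can concentrate exactly where the signal lies.

Nuisance main effects behave differently, because they can be cancelled by comparing observations that nearly coincide in one covariate. For $\nu\ge1$ this removes the loss due to concentration, for $\nu\le1/2$ it does not change the exponent, and in between it helps partially. In a two-factor model with fixed $\nu\ge1$ and suitably large $R$, the interaction is therefore polynomially easier to test than either main effect. We know of no earlier result on any of these thresholds.

Several tools come from earlier work. Our pilot estimator is a residual iteration of the kind used in Monte Carlo approximation (Krieg, 2019). Differencing close pairs appears in Yatchew (1997) and Shen et al. (2020). The mixture method, and the use of histograms at high smoothness, follow Ingster (1993); see also Arias-Castro et al. (2018). The graph argument in Lemma S6 resembles the analysis of cuckoo hashing (Pagh and Rodler, 2004). Marteau and Sapatinas (2016) found testing rates equal to estimation rates in a sequence model with dependent noise; our errors are independent.

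Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Model Specification and Function Spaces

### 2.1 Model Specification

Fix $d\ge2$. Let $\mathbb S$ be a *hierarchical* family of subsets of $\{1,\dots,d\}$, meaning that it contains all singletons and is closed under taking subsets. For $T\in\mathbb S$, let $\mathcal L_T$ be the space of square-integrable functions of $x_T$ that integrate to zero in each coordinate of $T$. These spaces are mutually orthogonal in $L^2[0,1]^d$, whose norm is $\|\cdot\|$.

Fix a nonempty $S\in\mathbb S$. We observe $n$ independent copies of $(X,Y)$, where

$$
Y=f(X)+g(X)+\epsilon,\qquad f\in\mathcal L_S,\qquad g\in\mathcal N=\bigoplus_{T\in\mathbb S\setminus\{S\}}\mathcal L_T .
$$

Here $X=(X_{[1]},\dots,X_{[d]})$ is uniform on $[0,1]^d$, and $\epsilon\sim\mathrm N(0,1)$ is independent of $X$.

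### 2.2 Tensor Product Sobolev Spaces

For $t\ge0$, let $\|\cdot\|_{(t)}$ be the norm of the $d$-fold Hilbert tensor product of the Sobolev space $H^t[0,1]$. Fix an integer $m\ge2$, and let $J_S$ be the roughness penalty of Cho and Liu. We use only that $J_S$ is equivalent to $\|\cdot\|_{(m)}^2$ on $\mathcal L_S$.

**Assumption 1.** $J_S(f)\le1$ and $\|g\|_{(\nu)}\le R$, where $\nu\ge0$ is fixed and $R\ge1$ may depend on $n$.

The setting of Cho and Liu corresponds to $\nu=m$ and fixed $R$. Fix $\alpha\in(0,1)$. The *minimax distinguishable rate* $\rho_n$ is the infimum of all $\rho$ for which some test, possibly randomized, satisfies

$$
\sup_{g}\mathbb P_{0,g}(\text{reject})+\sup_{f,g:\ \|f\|\ge\rho}\mathbb P_{f,g}(\text{accept})\le\alpha .
$$

Both suprema are taken under Assumption 1, and an empty supremum is zero.

### 2.3 Four Types of Effects

An *interaction* is a set $T\in\mathbb S$ with $|T|\ge2$. Exactly one of the following holds.

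- **Type I.** $|S|=1$, no interaction contains $S$, and $d=2$.
- **Type II.** $|S|=1$, no interaction contains $S$, and $d\ge3$.
- **Type III.** $|S|=2$, and no other interaction meets $S$.
- **Type IV.** Some interaction other than $S$ meets $S$.

In the simulations of Cho and Liu, every effect has Type IV. In their reduced model for the Colorado data, latitude has Type II, the longitude–day interaction has Type III, and the remaining two main effects have Type IV.

## 3 Effect-Wise Testing with Rough Nuisance Effects

### 3.1 Minimax Distinguishable Rates

Define

$$
\tau=Rn^{-\nu},\qquad
\gamma=\begin{cases}2,&\nu\le1/2,\\ 1/\nu,&1/2<\nu<1,\\ 1,&\nu\ge1,\end{cases}
$$

and, for $L\ge1$,

$$
\Psi(L)=\begin{cases}
(1+\tau)^{\gamma}\sqrt L,&\text{Type I},\\
(1+\tau)^2\sqrt L,&\text{Type II},\\
(1+\tau)^2\sqrt L+(1+\tau)^{2-\gamma}(\tau^2L)^{\gamma/2},&\text{Type III},\\
\sqrt L+\tau^2L,&\text{Type IV}.
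\end{cases}
$$

Let $L_n\ge1$ solve $L^{2m}\Psi(L)=n$, and put $L_n=1$ if $\Psi(1)>n$.

**Theorem 1** (Effect-Wise Minimax Rate). *In the model of Section 2, for every $\eta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $R\ge1$,*

$$
n^{-\eta}L_n^{-m}\le\rho_n\le n^{\eta}L_n^{-m}.
$$

*For Type IV and large $n$, we have $cL_n^{-m}\le\rho_n\le(\log n)^CL_n^{-m}$, with constants $c,C>0$ independent of $n$ and $R$.*

The quantity $\tau$ is the size of the nuisance at frequency $n$, beyond which it cannot be learned. This part of $g$ acts like additional noise. Spread evenly, it has variance $\tau^2$ and contributes $\tau^2\sqrt L$ to $\Psi$. Concentrated on a slab of width $1/L$, it has local variance $\tau^2L$ and hides a signal supported there. Such concentration matters only in a covariate shared with $S$. The exponent $\gamma$ measures how much of this noise survives differencing when it is a function of a single covariate.

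When $\tau$ is small enough, we also identify the logarithmic factor.

**Theorem 2** (Exact Order Below the Threshold). *If $R\le n^{\nu-1/(8m+2)-\eta}$ for some fixed $\eta>0$, then for every type,*

$$
\rho_n\asymp\big(n^{-1}(\log n)^{(|S|-1)/2}\big)^{2m/(4m+1)} .
$$

This is the order that holds when $g$ is known.

### 3.2 Smoothness of the Nuisance Effects

**Corollary 1** (Smoothness Threshold). *Let $R$ be fixed. For Types I and II, $\rho_n=n^{-2m/(4m+1)+o(1)}$ for every $\nu\ge0$. For Types III and IV,*

$$
\rho_n=n^{-\min\left\{\frac{2m}{4m+1},\ \frac{m(1+2\nu)}{2m+1}\right\}+o(1)},
$$

*so the classical exponent holds if and only if $\nu\ge1/(8m+2)$.*

**Remark 1.** Estimation has no such threshold. The usual wavelet projection estimator of $f$ has squared risk at most of order $L^{-2m}+L(\log 2L)^{|S|-1}\mathbb E Y^2/n$. For fixed $R$, it attains $n^{-m/(2m+1)}$ up to logarithms even when $\nu=0$. The loss in Corollary 1 comes from nuisance functions with tall, narrow peaks. It disappears if $g$ is also bounded in $L^4$, by Part 1 of Section S3.1 with no pilot estimator.

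### 3.3 Roughness of the Nuisance Effects

We now keep the function space of Cho and Liu and let the constants in their Assumption 1 grow. Write $x_+=\max(x,0)$.

**Corollary 2** (Roughness Threshold). *Let $\nu=m$ and $R=n^{m+t}$ with fixed $t\ge-m$. Then $\rho_n=n^{-\beta_++o(1)}$, where $\beta$ is given below.*

| Type | $\beta$ | Classical exponent if and only if |
|---|---|---|
| I | $\dfrac{2m(1-t_+)}{4m+1}$ | $t\le0$ |
| II, III | $\dfrac{2m(1-2t_+)}{4m+1}$ | $t\le0$ |
| IV | $\min\Big\{\dfrac{2m}{4m+1},\dfrac{m(1-2t)}{2m+1}\Big\}$ | $t\le-\dfrac1{8m+2}$ |

**Remark 2.** At the tuning order used for testing, the remainder condition $\sqrt n\,\alpha_n=o(1)$ of Cho and Liu forces the square root of the total roughness to be $o(n^{2m/(4m+1)})$. Corollary 2 shows that a much larger radius is admissible. It also marks the limit of their Remark 3, according to which interactions do not affect the rate for a main effect. For $d=2$ and $R=n^m$, adding the interaction to the model changes the exponent for a main effect from $2m/(4m+1)$ to $m/(2m+1)$.

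### 3.4 Construction of the Tests

Half of the sample gives a pilot estimate $\hat g$, and the other half gives residuals $Z=Y-\hat g(X)$. For Types II and IV, and for all types when $\nu\le1/2$, we use a quadratic statistic in the empirical Haar coefficients of $Z$.

For $\nu>1/2$, the other two types need differencing. For Type I, each residual is compared with one that nearly shares its nuisance covariate. For Type III, it is compared with two residuals, one for each covariate of $S$. Closer partners cancel more of the nuisance but are rarer. The Type III test therefore chooses the matching distances from the data, cell by cell, and clips the differences. An exact symmetry under the null hypothesis ensures that clipping creates no bias there.

## 4 Conclusion

Orthogonality does not make effect-wise testing independent of the other effects. Under uniform design, their influence on the minimax exponent is determined by $Rn^{-\nu}$, the exponent $\gamma$, and the type of the tested effect.

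Our tests use $m$, $\nu$ and $R$, and we do not study adaptation to them. Outside the range of Theorem 2, we have not determined the logarithmic factors. We have also not determined the range in which the Wald-type test of Cho and Liu itself remains valid.

# Supplement

## S1 Notations

Put $\ell=\lceil\log n\rceil$ and $b=\min(\nu,1)$. Throughout, $n$ is large, and constants do not depend on $n$, $R$, $L$, $f$ or $g$. The exponent $C$ in $\ell^C$ and $n^{-C\eta}$ may change between occurrences and does not depend on $\eta\in(0,1)$. A *dyadic* number is one of $1,2,4,\dots$. The Frobenius norm $\|\cdot\|_F$ is monotone on positive semidefinite matrices. Assumption 1 gives $\|f\|_\infty\lesssim1$.

We use the following standard facts about wavelets on an interval (Cohen et al., 1993; Cohen, 2003). There is an orthogonal decomposition $L^2[0,1]=\bigoplus_{i\ge0}\mathcal W_i$ in which $\mathcal W_0$ is the constants and the projection kernel of $\mathcal W_i$ is $O(2^i)$ on the diagonal. If $P_{\mathbf i}$ projects onto $\bigotimes_j\mathcal W_{i_j}$ and $|\mathbf i|=\sum_ji_j$, then

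$$
\|u\|_{(t)}^2\asymp\sum_{\mathbf i}4^{t|\mathbf i|}\|P_{\mathbf i}u\|^2,\qquad0\le t\le\max(m,\lceil\nu\rceil).\tag{S1}
$$

The same equivalence holds for the Haar system when $t<1/2$. By Hölder's inequality,

$$
\|u\|_{(t)}\lesssim\|u\|^{1-t/t'}\|u\|_{(t')}^{t/t'}\qquad(t<t').\tag{S2}
$$

Let $N\in[n,2n)$ be dyadic. For dyadic $a$, an *$a$-bin* is one of the $aN$ equal subintervals of $[0,1]$. For a univariate function $u$, put $\Delta_au(x)=\mathbb E(u(x)-u(x'))^2$, where $x'$ is uniform on the $a$-bin of $x$. The Poincaré inequality and interpolation give

$$
\int_0^1\Delta_au\lesssim(an)^{-2t}\|u\|_{H^t}^2,\qquad0\le t\le1.\tag{S3}
$$

## S2 Supporting Theoretical Results

### S2.1 Results for the Upper Bounds

For dyadic $L$, let $\phi=(\phi_1,\dots,\phi_K)^\top$ list the orthonormal tensor Haar wavelets in $\mathcal L_S$ whose supports have volume at least $1/L$. Then $K\asymp L(\log2L)^{|S|-1}$ and $|\phi(x)|^2=K$ almost everywhere.

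**Lemma S1.** *There is a constant $C_1$ such that $J_S(f)\le1$ and $\|f\|\ge C_1L^{-m}$ imply $|\int f\phi|^2\ge\|f\|^2/2$.*

**Proof.** By the Haar version of (S1) and by (S2), the omitted squared coefficients sum to at most a constant times

$$
L^{-1/2}\|f\|_{(1/4)}^2\lesssim\|f\|^2(L^m\|f\|)^{-1/(2m)}.\qquad\square
$$

**Lemma S2.** *Let $\xi,\xi'$ be independent random vectors with common mean $\theta$ and covariance $\Sigma$, where $\|\Sigma\|_F\le s$. For $z\ge1$, reject when $\xi^\top\xi'>zs$. This test rejects with probability at most $z^{-2}$ if $\theta=0$. It accepts with probability at most $5/z$ if $|\theta|^2\ge2zs$.*

**Proof.** The statistic has mean $|\theta|^2$ and variance $\|\Sigma\|_F^2+2\theta^\top\Sigma\theta\le s^2+2s|\theta|^2$. Apply Chebyshev's inequality. $\square$

**Lemma S3.** *From half of the sample one can compute $\hat g\in\mathcal N$ with the following property. The error $e=g-\hat g$ is a sum $u+v$ such that, with probability tending to one uniformly under Assumption 1,*

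$$
\|u\|^2\le\ell^C\tau^2,\qquad\|v\|_{L^4}\le1,\qquad\int_0^1\Delta_ae_j\le\ell^C(\tau^2a^{-2b}+a^{-2}).\tag{S4}
$$

*The last bound holds for all dyadic $a$ and all main effects $e_j$ of $e$.*

**Proof.** Choose $k$ with $2^k\asymp n/\ell^{d+1}$. Let $\mathcal V\subset\mathcal N$ be the sum of the blocks with $|\mathbf i|\le k$ and $\{j:i_j>0\}\in\mathbb S\setminus\{S\}$. Let $P$ be the projection onto $\mathcal V$ and $\kappa$ its kernel. Then $\Lambda=\sup_x\kappa(x,x)\lesssim2^kk^{d-1}$.

Take $\ell$ disjoint batches of size $n_1\asymp n/\ell$, so that $q=\Lambda/n_1\lesssim1/\ell$. Starting from $\hat g_0=0$, define

$$
\hat g_{t+1}=\hat g_t+\frac1{n_1}\sum_{i\in\text{batch }t}\big(Y_i-\hat g_t(X_i)\big)\kappa(X_i,\cdot),\qquad\hat g=\hat g_\ell .
$$

The recursion is linear in the responses. Hence $\hat g_t=(Pg-u_t)-v_t$, where $Pg-u_t$ is the output for responses $g(X_i)$, and $-v_t$ is the output for responses $f(X_i)+\epsilon_i$.

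Given the earlier batches, $-u_{t+1}$ is a centered average of the terms $(u_t+g-Pg)(X_i)\kappa(X_i,\cdot)$. Thus

$$
\mathbb E\|u_{t+1}\|^2\le q\big(\mathbb E\|u_t\|^2+\|g-Pg\|^2\big).
$$

Since $q^\ell$ decays faster than any power of $n$, (S1) gives $\mathbb E\|u_\ell\|^2\lesssim R^24^{-k\nu}$. Put $u=u_\ell+g-Pg$. As $u_\ell\in\mathcal V$, (S1) also gives

$$
\mathbb E\big(\|u\|^2+n^{-2b}\|u\|_{(b)}^2\big)\le\ell^C\tau^2 .
$$

Because $Pf=0$, the function $-v_{t+1}$ is a centered average of copies of $\zeta\kappa(X,\cdot)$, where $\zeta=v_t(X)+f(X)+\epsilon$. Given the earlier batches,

$$
\mathbb Ev_{t+1}(x)^4\le\frac3{n_1^2}\big(\mathbb E\zeta^2\kappa(X,x)^2\big)^2+\frac{16}{n_1^3}\mathbb E\zeta^4\kappa(X,x)^4
\le\Big(\frac{3\Lambda}{n_1^2}+\frac{16\Lambda^2}{n_1^3}\Big)\mathbb E\zeta^4\kappa(X,x)^2 .
$$

Integrating over $x$ gives $\mathbb E\|v_{t+1}\|_{L^4}^4\lesssim q^2(1+\mathbb E\|v_t\|_{L^4}^4)$. So $v=v_\ell$ satisfies $\mathbb E\|v\|_{L^4}^4\lesssim q^2$. Also $\|v\|_{(1)}\lesssim n\|v\|$, since $v\in\mathcal V$.

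By (S1), taking a main effect is a bounded operation in each Sobolev norm. Markov's inequality and (S3) now give (S4). $\square$

Let $\mathcal J$ be $\{2\}$ or $\{1,2\}$, and fix dyadic $a_j$ for $j\in\mathcal J$. A *record* consists of an observation $(X,Y)$ and a partner $(X^j,Y^j)$ for each $j\in\mathcal J$. Given $X$, the partners are independent. The covariate $X^j$ is uniform on the slab of points whose $j$th coordinate lies in the $a_j$-bin of $X_{[j]}$. All responses follow the model with independent errors.

**Lemma S4.** *Suppose $\prod_ja_j\le n^{1-\eta}$. From a batch of $n'\in[n/\ell^4,n]$ observations, one can extract $\lfloor n\ell^{-C}/\prod_ja_j\rfloor$ records whose joint law is within $1/n$, in total variation, of that of independent records.*

**Proof.** Use half of the batch as a main list. Split the rest into pools indexed by $(j,r)\in\{1,2\}\times\{1,\dots,\ell\}$. From each pool retain a Poisson number of observations with mean $\mu=n'/(8\ell)$. When a main observation is the $r$th to fall in its $a_j$-bin, it takes a random partner from pool $(j,r)$ in the corresponding slab, if there is one.

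First suppose that there are infinitely many pools, each of unlimited size. Every request then inspects a fresh part of a Poisson process. It succeeds independently with probability $1-e^{-\mu/(a_jN)}\gtrsim\mu/(a_jN)$, whatever the location. The completed records are thus independent with the required law. Their number is binomial, with mean at least $n\ell^{-C}/\prod_ja_j$.

The actual procedure differs from this one only if a pool is too small, or if a bin receives more than $\ell$ main observations. The first event has superpolynomially small probability, and the second has probability $O(n/\ell!)$. A binomial tail bound finishes the proof. $\square$

### S2.2 Results for the Lower Bounds

**Lemma S5.** *There is $c_0>0$, depending only on $\alpha$, with the following property. Let $g$ be a centered Gaussian element of $\mathcal N$, independent of the design and errors, with $\mathbb E\|g\|_{(\nu)}^2\le c_0R^2$. Let $Q$ be the inverse covariance matrix of $(g(X_i)+\epsilon_i)_{i\le n}$ given the design. Let $\varphi_1,\dots,\varphi_K\in\mathcal L_S$ be orthonormal with $J_S(\varphi_k)\lesssim L^{2m}$, and put $\Phi=(\varphi_k(X_i))_{i,k}$. If $\mathbb P(\|\Phi^\top Q\Phi\|_F>\Gamma)\le c_0$, then*

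$$
\rho_n^2\gtrsim\min\{L^{-2m},K/\Gamma\}.
$$

**Proof.** Compare $f=0$ with $f=\delta\sum_k\xi_k\varphi_k$, using the same prior for $g$. Here the $\xi_k$ are independent standard normal variables and $\delta^2=c\min\{L^{-2m}/K,1/\Gamma\}$.

Given the design, both laws are Gaussian. If $\lambda_k$ are the eigenvalues of $\delta^2\Phi^\top Q\Phi$, the Kullback–Leibler divergence of the second from the first is

$$
\tfrac12\sum_k\big(\lambda_k-\log(1+\lambda_k)\big)\le\tfrac14\delta^4\|\Phi^\top Q\Phi\|_F^2 .
$$

The total variation distance between the mixtures is therefore at most $c_0+c$.

Moreover, $\mathbb P(\|g\|_{(\nu)}>R)\le c_0$ and $\mathbb P(J_S(f)>1)\lesssim c$. The chi-square lower tail gives $\mathbb P(\|f\|^2<c\delta^2K)\lesssim\sqrt c$, uniformly in $K$. For small $c$ and $c_0$, every test has total error above $\alpha$ at squared separation $c\delta^2K$. $\square$

In the rest of this subsection, $[0,1]$ is treated as a circle. Fix a smooth function $\omega$ supported in $(-1,1)$, with $\omega=1$ on $[-1/2,1/2]$ and $\int\omega=0$. For integers $1/h\ge4$ and $q_0\ge0$, define the periodic Gaussian field

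$$
U_{h,q_0}(x)=\sum_{r=1}^{1/h}\sum_{k=0}^{q_0}\xi_{rk}\,y_r^k\,\omega(y_r).
$$

Here $hy_r$ is the signed circular distance from $rh$ to $x$, and the $\xi_{rk}$ are independent standard normal variables.

The variance of this field lies between $1$ and a constant, and its values at distance at least $2h$ are independent. The field $U_h=U_{h,0}$ integrates to zero.

Fix also a smooth $\psi\ne0$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_w(x)=\psi(x/w)$. For $h\le w\le1$,

$$
\mathbb E\|U_{h,q_0}\|_{H^\nu}^2\lesssim h^{-2\nu},\qquad
\mathbb E\|\psi_wU_{h,q_0}\|_{H^\nu}^2\lesssim wh^{-2\nu},\qquad
\|\psi_w\|_{H^\nu}^2\lesssim w^{1-2\nu}.\tag{S5}
$$

These bounds follow by differentiation for integer $\nu$, and then from (S2) and Hölder's inequality for all $\nu$.

The next lemma says that fields oscillating in two different coordinates cannot both be removed by differencing.

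**Lemma S6.** *Let $j\ne k$ and $w\in(0,1]$. Let $G_1,G_2$ be independent centered Gaussian fields with variances in $[1,C_2]$. Suppose that values of $G_1$ are uncorrelated when their $j$th coordinates are at distance at least $2\varepsilon/n$. Suppose that values of $G_2$ are uncorrelated when their $k$th coordinates are at distance at least $2\varepsilon/(nw)$.*

*Put $\mathcal I=\{i:X_{i[j]}\le w\}$. For every $r\ge1$ and all $\varepsilon\le\varepsilon_0(r,C_2)$, there are functions $W_i\ge1$ of the design with $\mathbb E[W_i^r\mid i\in\mathcal I]\lesssim1$ such that, with probability at least $1-128\varepsilon^2$,*

$$
\operatorname{Cov}\big((G_1+G_2)(X_i),\ i\in\mathcal I\ \big|\ \text{design}\big)\succeq\operatorname{diag}(1/W_i).
$$

**Proof.** Join two indices of $\mathcal I$ by a red edge if their $j$th coordinates are closer than $2\varepsilon/n$. Join them by a blue edge if their $k$th coordinates are closer than $2\varepsilon/(nw)$. Double edges are allowed and count as cycles of length two.

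Consider a specified cycle of length $t$ with $t_1\ge1$ red edges and $t-t_1\ge1$ blue edges. Each color forms a forest, and the red forest has $t-t_1$ components. The two coordinates are independent, so the cycle is present with probability at most

$$
w^{t-t_1}\Big(\frac{4\varepsilon}n\Big)^{t_1}\Big(\frac{4\varepsilon}{nw}\Big)^{t-t_1}=\Big(\frac{4\varepsilon}n\Big)^t .
$$

Some two-colored cycle thus exists with probability at most $\sum_{t\ge2}(8\varepsilon)^t\le128\varepsilon^2$. Suppose that none does.

Then every nonempty $A\subset\mathcal I$ contains a vertex with no red neighbor in $A$, or with no blue neighbor in $A$. Otherwise, spanning forests of the two colors on $A$ would each have at least $|A|/2$ edges. Their union would contain a cycle, necessarily two-colored.

We can therefore order each connected component so that every vertex, in at least one color, has no later neighbor. The value of that color's field at the vertex is independent of the other field and of its own later values. Each value of $G_1+G_2$ thus has conditional variance at least one, given the later values.

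The covariance matrix is block diagonal over components. A block of size $t$ has determinant at least one and trace at most $2C_2t$. By the arithmetic–geometric mean inequality, its least eigenvalue is at least $(4C_2)^{-t}$. Put $W_i=(4C_2)^{t_i}$, where $t_i$ is the size of the component of $i$. Counting colored trees gives

$$
\mathbb P(t_i\ge t\mid i\in\mathcal I)\le\binom n{t-1}t^{t-2}(8\varepsilon/n)^{t-1}\le3(24\varepsilon)^{t-1}.
$$

This bounds the $r$th moment of $W_i$ when $\varepsilon$ is small. $\square$

A field in one coordinate can be partly removed, and the last lemma limits the gain. Put $h=1/\lceil n^{1+\eta}\rceil$, $q_0=\lceil1/\eta\rceil$ and $p=\gamma(1-\eta)$. Using independent summands, define

$$
U^\ast=\sum_{k=0}^{\lceil3\log_2n\rceil}2^{-k\nu}U_{2^{-k}h,\,q_0}.
$$

By (S5),

$$
\mathbb E\|U^\ast\|_{H^\nu}^2\lesssim\ell h^{-2\nu},\qquad\mathbb E\|\psi_wU^\ast\|_{H^\nu}^2\lesssim\ell wh^{-2\nu}.\tag{S6}
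$$

**Lemma S7.** *Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]$. For fixed values of these points, let $s_i^2$ be the conditional variance of $U^\ast(x_i)$ given $U^\ast(x_{i'})$, $i'\ne i$. There is an event $\Omega$, determined by the points, such that $\mathbb P(\Omega)\to1$ and $\mathbb E[s_i^{-p}1_\Omega\mid x_i]\lesssim1$.*

**Proof.** Let $\Omega$ be the event that all gaps exceed $n^{-3}$ and that no arc of length $2h$ contains more than $q_0+1$ points. Its complement has probability at most $1/n+n(4nh)^{q_0+1}\to0$.

Put $t_{i'}=\min\{1,\operatorname{dist}(x_i,x_{i'})/(2h)\}$ for $i'\ne i$. We claim that, on $\Omega$,

$$
s_i\gtrsim\prod_{i'}t_{i'}\qquad\text{and}\qquad s_i\gtrsim\big(\min_{i'}t_{i'}\big)^\nu .\tag{S7}
$$

For the first bound, take a bump of $U_{h,q_0}$ for which $|y_r|\le1/2$ at $x_i$. At most $q_0$ other points lie in its support. Let $\pi$ be the monic polynomial in $y_r$ that vanishes at them. Its coefficient vector has bounded norm. The component of $(\xi_{rk})_k$ along this vector contributes to $U^\ast$ an independent Gaussian multiple of $\pi\omega$, with variance bounded below. The function $\pi\omega$ vanishes at every other point and has modulus at least $\prod t_{i'}$ at $x_i$.

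For the second bound, take the least $k\ge0$ with $2^{-k}\le\min t_{i'}$. On $\Omega$, this index occurs in the sum defining $U^\ast$. The value of the $k$th summand at $x_i$ is independent of the other summands and of its values at the other points. This proves (S7).

If $\nu\ge1$, then $p=1-\eta$. If $\nu<1$, then $\nu p\le1-\eta$. In both cases (S7) gives $s_i^{-p}\lesssim\prod t_{i'}^{-(1-\eta)}$ on $\Omega$. Given $x_i$, this product has expectation at most $(1+4h/\eta)^n\lesssim1$. $\square$

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

We always have $\rho_n\lesssim1$, and $\rho_n$ is nondecreasing in $R$. If $\Psi(1)>n$, we may therefore decrease $R$ until $\Psi(1)=n$. So assume $\Psi(1)\le n$. Then $n^{-\nu}\le\tau\le n$ and $L_n\le n^{2/(4m+1)}\le n^{2/9}$.

For dyadic $L\le n^{1/4}$ we prove

$$
\rho_n^2\lesssim L^{-2m}+\ell^C\Psi(L)/n,\tag{S8}
$$

$$
\rho_n^2\gtrsim\min\{L^{-2m},\,n^{-C\eta}\Psi(L)/n\}.\tag{S9}
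$$

For Type IV, we prove (S9) without the factor $n^{-C\eta}$. For Type I, we prove (S8) when $\Psi(1)\le n^{1-\eta}$; otherwise $L_n^{2m}\le n^\eta$, and $\rho_n\lesssim1$ suffices. Since $\Psi(2L)\le2\Psi(L)$ and $\eta$ is arbitrary, taking $L\in(L_n/2,L_n]$ gives the theorem.

In Parts 1–3, we condition on a pilot satisfying (S4) and use the remaining residuals $Z=f(X)+e(X)+\epsilon$.

#### Part 1: Upper bounds without differencing

Apply Lemma S2 to the averages of $Z\phi(X)$ over two disjoint batches of size $\asymp n$. Their mean is $\int f\phi$, because $e\perp\mathcal L_S$.

Put $H=1+3f^2+3v^2$. Then $\|H\|\lesssim1$ and $\mathbb E[Z^2\mid X]\le H+3u^2$. Since $|\phi|^2=K$,

$$
\Big\|\int H\phi\phi^\top\Big\|_F^2=\iint H(x)H(x')\big(\phi(x)^\top\phi(x')\big)^2\le\iint H(x)^2\big(\phi(x)^\top\phi(x')\big)^2=K\|H\|^2 .
$$

The Frobenius norm of $\int u^2\phi\phi^\top$ is at most its trace, $K\|u\|^2$. Lemmas S1 and S2, with $z$ a large constant, give for every type

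$$
\rho_n^2\lesssim L^{-2m}+\frac{\sqrt K+\ell^C\tau^2K}{n}.\tag{S10}
$$

This proves (S8) for Type IV, and for Type III when $\nu\le1/2$.

For Types I and II, $e(X)$ is independent of $X_S$. Hence $\mathbb E[Z^2\phi\phi^\top]\preceq\ell^C(1+\tau)^2I_K$. The same test proves (S8) for Type II, and for Type I when $\nu\le1/2$.

#### Part 2: Upper bound for Type I when $\nu>1/2$

Let $S=\{1\}$, and note that $\gamma=1/b$. Let $a$ be the largest dyadic number not exceeding $(1+\tau)^\gamma$. Lemma S4, with $\mathcal J=\{2\}$, supplies $\lfloor n\ell^{-C}/a\rfloor$ records.

In each record, let $D$ be the residual of the observation minus that of its partner. Then $D-f(X)$ is centered and independent of $X_{[1]}$. By (S4), its variance is $O(1)+\int\Delta_ae_2\le\ell^C$. Apply Lemma S2 to averages of $D\phi(X)$, with $s=\ell^Ca\sqrt L/n$. Together with Lemma S1, this proves (S8).

#### Part 3: Upper bound for Type III when $\nu>1/2$

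Let $S=\{1,2\}$. Then $e=e_1(x_{[1]})+e_2(x_{[2]})+e_0$, where $e_0$ depends on neither coordinate. Put $\sigma_\ast^2=\ell^C(1+\tau)^2$, with $C$ large, and $\vartheta=\tau^2/(1+\tau)^2$. By (S4),

$$
\|e\|\le\sigma_\ast,\qquad\int\Delta_ae_j\le\sigma_\ast^2(\vartheta a^{-2b}+a^{-2}).\tag{S11}
$$

Consider the $L_1\times L_2$ grids with dyadic $L_1,L_2\ge2$ and $L_1L_2=4L$. There are at most $\ell$ of them, and each entry of $\phi$ is constant on the cells of one. Write $\bar f_c$ for the mean of $f$ on a cell $c$, and $\operatorname{av}$ for an average. If $\|f\|\ge C_1L^{-m}$, Lemma S1 gives a grid with

$$
\operatorname{av}_c\bar f_c^{\,2}\ge\|f\|^2/(2\ell).\tag{S12}
$$

We build one test per grid and reject if any of them rejects.

*Ideal matching distances.* For each of the $L_1$ intervals $I$ in the first coordinate, let $a_I$ be the least dyadic $a$ such that the mean of $\Delta_ae_1$ on $I$ is at most $\sigma_\ast^2$. By (S11), the fraction $\pi_a$ of intervals with $a_I>a$ satisfies

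$$
\pi_a\le\vartheta a^{-2b}+a^{-2}.
$$

If $\pi_a>0$, then $\pi_a\ge1/L_1$, so the larger of the two terms is at least $1/(2L_1)$. As $b>1/2$, this implies $a\le2L_1$. Hence $a_I\le4L_1$ for every $I$.

If $a^{-2}$ is the larger term, then $a^2\pi_a\le2$. Otherwise $a\le(2\vartheta L_1)^{\gamma/2}$, and

$$
a^2\pi_a\le2\vartheta a^{2-2b}\lesssim\vartheta^\gamma L_1^{\gamma-1}.
$$

Summing over dyadic $a$ gives $\operatorname{av}_Ia_I^2\lesssim\ell(1+\vartheta^\gamma L_1^{\gamma-1})$. Define $a'_{I'}$ in the same way for the second coordinate. Since $\vartheta\le1\le\gamma$,

$$
\operatorname{av}_{I\times I'}(a_Ia'_{I'})^2\lesssim\ell^2(1+\vartheta^\gamma L^{\gamma-1}).\tag{S13}
$$

*Symmetric differences.* For each grid and each dyadic pair $a\le4L_1$, $a'\le4L_2$, apply Lemma S4 with $\mathcal J=\{1,2\}$ to a separate batch. There are at most $\ell^3$ batches. Add an unused observation $(X^0,Y^0)$ to each record. With superscripts labelling the observations, set

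$$
D=Z-Z^1-Z^2+Z^0 .
$$

Sort the records by the cell containing $(X_{[1]},X_{[2]})$. Up to a total variation error $o(1)$, we obtain $3M_{a,a'}$ independent copies of $D$ for each cell and pair, where

$$
M_{a,a'}=\lfloor n\ell^{-C}/(Laa')\rfloor\ge n^{1/3}.
$$

The copies are also independent across cells and pairs. We work with these independent copies, and write $\mathbb E_c$ and $\mathbb P_c$ for their law in cell $c$.

Decompose $D=F+\Xi$, where $F=f(X)-f(X^1)-f(X^2)+f(X^0)$ and

$$
\begin{aligned}
\Xi={}&\big[e_1(X_{[1]})-e_1(X^1_{[1]})\big]+\big[e_2(X_{[2]})-e_2(X^2_{[2]})\big]\\
&+\big[e_1(X^0_{[1]})-e_1(X^2_{[1]})\big]+\big[e_2(X^0_{[2]})-e_2(X^1_{[2]})\big]+\Xi_0 .
\end{aligned}
$$

Here $\Xi_0$ combines four independent copies of $e_0(X)+\epsilon$ with signs $+,-,-,+$. Given the cell, these five terms are independent, and each is symmetric about zero. Thus $\Xi$ is symmetric.

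Since $f\in\mathcal L_S$, we have $\mathbb E_cF=\bar f_c$. The marginal laws of $X,X^1,X^2,X^0$ in a cell do not depend on $(a,a')$. Hence $\mathbb E_cF^2\le q_c$, for numbers $q_c$ that do not depend on the pair and satisfy $\operatorname{av}_cq_c=16\|f\|^2$. Also $|F|\lesssim1$, and $\mathbb E_cD^2\lesssim\sigma_\ast^2$ at the ideal pair $(a_I,a'_{I'})$.

*Selection.* Put $B=\ell^2\sigma_\ast$. Call a pair *admissible* for a cell if at most a fraction $\ell^{-2}$ of its first $M_{a,a'}$ copies have $|D|>B$. In each cell, select an admissible pair with the least product $aa'$, or an arbitrary pair if there is none.

At the ideal pair, $\mathbb P_c(|D|>B)\lesssim\ell^{-4}$. By Hoeffding's inequality and a union bound, with probability tending to one, all selected pairs satisfy

$$
aa'\le a_Ia'_{I'},\qquad\mathbb P_c(|D|>B)\le2\ell^{-2}.\tag{S14}
$$

Condition on such a selection.

*Testing.* Let $\chi$ clip its argument to $[-2B,2B]$, and put $\mu_c=\mathbb E_c\chi(D)$ at the selected pair. Symmetry gives $\mathbb E_c\chi(\Xi)=0$, so all $\mu_c$ vanish when $f=0$.

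In general, $|\chi(D)-\chi(\Xi)-F|\le|F|\,1\{|D|>B\}$. By (S14) and the Cauchy–Schwarz inequality,

$$
\operatorname{av}_c(\mu_c-\bar f_c)^2\le32\ell^{-2}\|f\|^2 .
$$

For a grid satisfying (S12), it follows that $\operatorname{av}_c\mu_c^2\ge\|f\|^2/(8\ell)$.

The remaining copies give two independent unbiased estimates of the vector $(\mu_c/\sqrt{4L})_c$. Their common covariance is diagonal, with entries at most

$$
\frac{B^2}{LM_{a,a'}}\le\frac{\ell^C(1+\tau)^2a_Ia'_{I'}}n .
$$

By (S13), its Frobenius norm is at most

$$
\frac{\ell^C(1+\tau)^2}n\big(L+\vartheta^\gamma L^\gamma\big)^{1/2}\le\frac{\ell^C\Psi(L)}n .
$$

Apply Lemma S2 with this bound as $s$ and with $z=\ell$. The type I errors of the grids sum to at most $1/\ell$. If $\|f\|\ge C_1L^{-m}$ and $\|f\|^2\ge16\ell^2s$, the grid satisfying (S12) rejects with probability at least $1-5/\ell$. This proves (S8).

#### Part 4: Lower bounds from evenly spread noise

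Take the functions $\prod_{j\in S}\sqrt2\cos(2\pi k_jx_{[j]})$ with $k_j\ge1$ and $\prod_jk_j\le L$. There are $K\asymp L(\log2L)^{|S|-1}$ of them. They are orthonormal and uniformly bounded, so

$$
\mathbb E\|\Phi^\top\Phi\|_F^2\lesssim n^2K+nK^2\lesssim n^2K .
$$

Suppose that a prior allowed in Lemma S5 has $Q\preceq\sigma_0^{-2}I_n$ with probability at least $1-c_0/2$. Markov's inequality and that lemma give

$$
\rho_n^2\gtrsim\min\{L^{-2m},\sigma_0^2\sqrt K/n\}.\tag{S15}
$$

The choice $g=0$ gives (S15) with $\sigma_0=1$ for every type.

For Types II and III, there are two distinct nuisance main effects $\{j\}$ and $\{k\}$. With independent fields and $h_1=1/\lceil n/\varepsilon\rceil$, take

$$
g_0=c\tau\big(U_{h_1}(x_{[j]})+U'_{h_1}(x_{[k]})\big).
$$

Apply Lemma S6 with $w=1$, $r=2/\eta$ and $\varepsilon$ small. Then $\mathbb P(\max_iW_i>n^\eta)\lesssim1/n$. With probability at least $1-c_0/2$,

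$$
\operatorname{Cov}\big(g_0(X_i)+\epsilon_i,\ i\le n\ \big|\ \text{design}\big)\succeq\sigma_0^2I_n,\qquad\sigma_0^2=1+c^2\tau^2n^{-\eta}.\tag{S16}
$$

By (S5), $\mathbb E\|g_0\|_{(\nu)}^2\le c_0R^2/2$ when $c$ is small. Thus (S15) proves (S9) for Type II, and for the first term of $\Psi$ in Type III.

#### Part 5: Lower bound for Type IV

There is a pair $\{j,k\}\in\mathbb S\setminus\{S\}$ with $j\in S$. Indeed, let $T\ne S$ be an interaction containing some $j\in S$. If $|T|=2$, take $T$. Otherwise $T$ contains two pairs through $j$, and one of them differs from $S$.

Put $w=1/L$, $h_1=1/\lceil n/\varepsilon\rceil$ and $h_2=1/\lceil nw/\varepsilon\rceil$. With independent fields, define

$$
G_1=U_{h_1}(x_{[j]})\cos(2\pi x_{[k]})+U'_{h_1}(x_{[j]})\sin(2\pi x_{[k]}),\qquad G_2=U''_{h_2}(x_{[k]}),
$$

$$
g=A\,\psi_w(x_{[j]})(G_1+G_2).
$$

This function integrates to zero in $x_{[k]}$, so $g\in\mathcal L_{\{k\}}\oplus\mathcal L_{\{j,k\}}\subset\mathcal N$. By (S5), $\mathbb E\|g\|_{(\nu)}^2\lesssim A^2wn^{2\nu}$. We may therefore take $A^2=c\tau^2L$.

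Use $K=1$ and the normalized function

$$
\varphi_1\propto\psi_w(x_{[j]})\prod_{j'\in S\setminus\{j\}}\cos(2\pi x_{[j']}).\tag{S17}
$$

It satisfies $J_S(\varphi_1)\lesssim L^{2m}$ and $\varphi_1^2\lesssim L\psi_w^2$. On the event of Lemma S6, applied with $r=1$ and $128\varepsilon^2\le c_0/2$,

$$
\Phi^\top Q\Phi\le\sum_{i\in\mathcal I}\frac{\varphi_1(X_i)^2}{1+A^2\psi_w(X_{i[j]})^2/W_i}\lesssim\frac L{A^2}\sum_{i\in\mathcal I}W_i .
$$

The right side has expectation $O(n/A^2)$. Lemma S5 gives

$$
\rho_n^2\gtrsim\min\{L^{-2m},\tau^2L/n\}.
$$

Together with (S15) for $\sigma_0=1$, this proves (S9) without the factor $n^{-C\eta}$.

#### Part 6: Remaining lower bounds for Types I and III

We use two elementary facts. A diagonal entry of a Gaussian precision matrix is the reciprocal of the conditional variance of that coordinate given the others. Also, $x^2+y^2\ge x^{2-p}y^p$ for $x,y\ge0$.

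*Type I.* Let $S=\{1\}$ and $g=AU^\ast(x_{[2]})$, with $A^2=cR^2h^{2\nu}/\ell$. This prior is allowed by (S6), and $A\ge\tau n^{-C\eta}$. We have $Q_{ii}\le(1+A^2s_i^2)^{-1}$. By Lemma S7, there is $M\asymp nA^{-p}$ such that $\operatorname{tr}Q\le M$ with probability at least $1-c_0/2$.

Use the $K=L$ cosines of Part 4, and put $\kappa_{ii'}=(\Phi\Phi^\top)_{ii'}$. The matrix $\Phi$ is independent of $Q$, and its rows are independent and centered. In the expansion

$$
\|\Phi^\top Q\Phi\|_F^2=\sum_{i_1,i_2,i_3,i_4}Q_{i_1i_2}\kappa_{i_2i_3}Q_{i_3i_4}\kappa_{i_4i_1},
$$

a term has conditional mean zero unless every index value occurs at least twice. Moreover, $\kappa_{ii}\le2K$, $\mathbb E\kappa_{ii'}^2=K$ for $i\ne i'$, and $\|Q\|_F^2\le\operatorname{tr}Q$. Hence

$$
\mathbb E\big[\|\Phi^\top Q\Phi\|_F^2\mid Q\big]\lesssim K(\operatorname{tr}Q)^2+K^2\operatorname{tr}Q .
$$

Apply Lemma S5 with $\Gamma\asymp\sqrt K(M+K)$. Since $K^{-1/2}\ge L^{-2m}$, we obtain

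$$
\rho_n^2\gtrsim\min\{L^{-2m},A^p\sqrt L/n\}.
$$

As $\tau\le n$, we have $A^p\ge\tau^\gamma n^{-C\eta}$. Together with (S15) for $\sigma_0=1$, this proves (S9).

*Type III.* Let $S=\{1,2\}$ and $w=1/L$. With $g_0$ from Part 4 and an independent $U^\ast$, take

$$
g=g_0+A\psi_w(x_{[1]})U^\ast(x_{[1]}),\qquad A^2=cR^2h^{2\nu}L/\ell .
$$

This prior is allowed by (S6), and $A^2\ge\tau^2Ln^{-C\eta}$.

Let $\Sigma$ be the covariance matrix of the second summand at the design points, and put $Q'=(\sigma_0^2I_n+\Sigma)^{-1}$. On the event (S16), $Q\preceq Q'$. The matrix $Q'$ depends only on the first covariate, and

$$
Q'_{ii}\le\big(\sigma_0^2+A^2\psi_w(X_{i[1]})^2s_i^2\big)^{-1}.
$$

Use the function (S17) with $j=1$. Averaging over the second covariate removes the off-diagonal terms of $\Phi^\top Q'\Phi$. Since $|\psi_w|\le1$, Lemma S7 gives

$$
\mathbb E\big[1_\Omega\,\Phi^\top Q'\Phi\big]\lesssim L\sum_i\mathbb E\,\frac{1_\Omega\,1\{X_{i[1]}\le w\}}{\sigma_0^2+A^2s_i^2}\lesssim n\,\sigma_0^{p-2}A^{-p}.
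$$

By Markov's inequality and Lemma S5,

$$
\rho_n^2\gtrsim\min\{L^{-2m},\sigma_0^{2-p}A^p/n\}.
$$

Finally, $\sigma_0^{2-p}A^p\ge n^{-C\eta}(1+\tau)^{2-\gamma}(\tau^2L)^{\gamma/2}$. This is the second term of $\Psi$, and the first was obtained in Part 4. The proof of (S9) is complete. $\square$

### S3.2 Proof of Theorem 2

Choose a dyadic $L$ with $L^{2m+1/2}(\log n)^{(|S|-1)/2}\asymp n$. Then $L^{-2m}\asymp\sqrt K/n$ and $\sqrt K=n^{1/(4m+1)+o(1)}$. The hypothesis gives $\tau^2\le n^{-1/(4m+1)-2\eta}$, so $\ell^C\tau^2K=o(\sqrt K)$. The upper bound (S10) and the lower bound (S15) with $\sigma_0=1$ now both have order $L^{-2m}$. $\square$

## S4 Proofs of Corollaries

**Proof of Corollary 1.** Here $\tau\asymp n^{-\nu}$. For Types I and II, $\Psi(L)\asymp\sqrt L$. For Type IV, and for Type III with $\nu\le1/2$, we have $\Psi(L)\asymp\sqrt L+n^{-2\nu}L$. Thus

$$
L_n\asymp\min\big\{n^{2/(4m+1)},\,n^{(1+2\nu)/(2m+1)}\big\}.
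$$

For Type III with $\nu>1/2$, we have $\tau^2L\lesssim1$ when $L\le n$. Then $\Psi(L)\asymp\sqrt L$, and the same formula holds. The two powers agree at $\nu=1/(8m+2)$. Apply Theorem 1. $\square$

**Proof of Corollary 2.** Here $\gamma=1$ and $\tau=n^t$. The order of $\Psi(L)$ is $n^{t_+}\sqrt L$ for Type I, $n^{2t_+}\sqrt L$ for Types II and III, and $\sqrt L+n^{2t}L$ for Type IV. Solve for $L_n$ and apply Theorem 1. $\square$

## References

Abramovich, F., De Feis, I. and Sapatinas, T. (2009). Optimal testing for additivity in multiple nonparametric regression. *Annals of the Institute of Statistical Mathematics* 61.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics* 30.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

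Cohen, A. (2003). *Numerical Analysis of Wavelet Methods*. Elsevier.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* 1.

Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *Journal of the American Statistical Association* 100.

Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Mathematical Methods of Statistics* 18.

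Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49.

Marteau, C. and Sapatinas, T. (2016). Minimax signal detection under weak noise assumptions. arXiv:1611.09008.

Pagh, R. and Rodler, F. F. (2004). Cuckoo hashing. *Journal of Algorithms* 51.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

van de Geer, S. and Muro, A. (2015). Penalized least squares estimation in the additive model with different smoothness for the components. *Journal of Statistical Planning and Inference* 162.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. Preprint.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57.
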